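\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\identity}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\proj}[1]{\lvert #1\rangle\langle #1\rvert}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{An Exponential Capacity Gap Between GHZ States and Pairwise Entanglement on Classical Zero-Delay Relay Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that entanglement between pairs of terminals cannot replace three-party entanglement in classical relaying, even up to a constant factor. For every sufficiently large integer $L$, we construct a classical memoryless zero-delay relay channel whose symbols have $\mathrm{poly}(L)$ bits. If the sender, relay and destination share GHZ states, its capacity is within one bit of $L$. If instead every pair of terminals shares an arbitrary state of unrestricted finite dimension, and all three share randomness, its capacity is at most $12\log L$. It follows that there are zero-delay relay channels whose capacity is arbitrarily small with pairwise entanglement and arbitrarily large with GHZ states.
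\end{abstract}

\section{Introduction}

In a relay channel, a sender communicates with a destination, and a third terminal with no message of its own tries to help \cite{vdM,CEG}. In the zero-delay model, the relay may use its current observation when choosing its current transmission \cite{EHM}.

Shared entanglement is known to raise the capacity of several classical networks, including interference channels \cite{QS}, multiple access channels \cite{LALS,SLSS}, and channels with causal state information \cite{YJ1}. For multiple access channels with state, Yao and Jafar \cite{YJ2} obtained unbounded gains over unassisted codes, in one case by using Greenberger--Horne--Zeilinger (GHZ) states among many senders. Mizrahi and Pereg \cite{MP} took up the relay channel with entanglement between the sender and the relay. They proved that the cutset bound remains valid for a unit-delay relay, and they used the magic-square game to build a zero-delay channel with a gain of at least $12.5\%$. They also asked how the structure of a network affects the worth of entanglement.

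With three terminals, there is a choice in how to distribute the entanglement. One may give each pair its own entangled state, or give a single state to all three. It is natural to expect the first option to be nearly as good as the second. Two Bell pairs and one classical bit produce a GHZ state, and the terminals have a channel over which to send such bits. Moreover, every two-party marginal of a GHZ state is separable.

For tasks without communication, the two options are known to differ \cite{Schmid,NWRP}. Some correlations obtained from GHZ states cannot be reproduced even with bipartite non-signaling resources and shared randomness \cite{CWR}, and a five-player pseudo-telepathy game exhibits the same distinction \cite{BCL}. In three-player XOR games, general states have an unbounded advantage in bias \cite{PG}, but the advantage of GHZ states is bounded by a constant, even over classical strategies \cite{BBLV}. In communication complexity, GHZ states give an exponential advantage over unassisted quantum communication \cite{CBW}. These results do not bound the Shannon capacity of a network in which every pair is entangled. We are not aware of an earlier unbounded capacity separation between GHZ states and pairwise entanglement.

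Here we prove such a separation, with three terminals and a single message. We construct zero-delay relay channels on which GHZ states achieve $L-1$ bits per use, while pairwise entanglement and shared randomness achieve at most $12\log L$. The alphabets grow with $L$. The upper bound permits any finite amount of pairwise entanglement and joint measurements over the whole block. Thus, no function of the pairwise-assisted capacity bounds the GHZ-assisted capacity.

Our channel couples the magic-square game with a test in which the sender must exclude some values of the relay's transmission. The converse sorts the channel uses that pass this test into three classes. In the first, the sender's input lies in a short list determined by the relay's data, so it carries little information. In the second, the input is correlated with the relay's transmission, and the quantum Finner inequality of Renou et al. \cite{Renou} prevents the destination from knowing that transmission. In the third, the relay's transmission is nearly deterministic, which spoils the magic-square game.

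Section~\ref{sec:notation} fixes notation and states the known results that we use. Section~\ref{sec:coding} defines the codes. Section~\ref{sec:main} presents the channel and the main theorem, which is proved in Sections~\ref{sec:pair} and~\ref{sec:ghz}. Section~\ref{sec:summary} discusses the result. Three technical lemmas are proved in the appendices.

\section{Basic Notation}
\label{sec:notation}

Logarithms are binary, $[n]=\{1,\ldots,n\}$, and $x^n=(x_1,\ldots,x_n)$. For $\mathcal{T}\subseteq[n]$, we write $x_{\mathcal{T}}=(x_i)_{i\in\mathcal{T}}$. Binary vectors are added over $\F_2$. Quantum systems are finite dimensional, and we treat classical variables as diagonal quantum registers. We denote von Neumann entropy, mutual information and relative entropy by $H$, $I$ and $D$ \cite{Wilde}. The trace distance is $\frac12\|\rho-\rho'\|_1$, and the fidelity is $F(\rho,\rho')=\|\sqrt{\rho}\sqrt{\rho'}\|_1^2$.

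Consider a possibly subnormalized state $\rho_{V\Theta}$ with classical $V\in\F_2^L$. Its \emph{distance from uniform} is
$\frac12\|\rho_{V\Theta}-2^{-L}\identity_V\otimes\rho_\Theta\|_1$.
This quantity is subadditive in $\rho$ and is at most $\Tr\rho$.

We use four published results.

\begin{fact}[Quantum Finner inequality {\cite[Th.~1]{Renou}}]
\label{fact:finner}
Suppose that the state of three parties is a tensor product of three bipartite states, one for each pair. Then the outcomes of any local measurements satisfy
$p(o_1,o_2,o_3)\le\sqrt{p(o_1)p(o_2)p(o_3)}$.
\end{fact}

\begin{fact}[Parallel repetition {\cite[Th.~1]{DSV}}]
\label{fact:dsv}
Consider a two-player projection game, i.e., one in which the questions and one player's answer leave at most one winning answer for the other player. If its entangled value is below $1$, then for some $\kappa>0$ and all $t$, its $t$-fold parallel repetition has entangled value at most $2^{-\kappa t}$.
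\end{fact}

\begin{fact}[Leftover hashing \cite{Renner,KRS}]
\label{fact:lhl}
Let $\rho_{W\Theta}$ be subnormalized, where $W$ is a binary vector. Suppose that every measurement on $\Theta$ guesses $W$ with probability at most $p$. Let $\mathbf{F}$ be an independent uniform binary matrix with $L$ rows. Then $\mathbf{F}W$ has distance at most $\sqrt{2^Lp}$ from uniform, given $(\mathbf{F},\Theta)$.
\end{fact}

\begin{fact}[Continuity \cite{Winter}]
\label{fact:cont}
If a normalized state $\rho_{V\Theta}$ has distance at most $\varepsilon$ from uniform, then $L-H(V|\Theta)\le2\varepsilon L+2$.
\end{fact}

\section{Coding With Entangled Terminals}
\label{sec:coding}

A zero-delay relay channel is a memoryless law $P_{Y_r|X}\times P_{Y|XX_rY_r}$ on finite alphabets. Alice sends $X$, the relay observes $Y_r$ and then sends $X_r$, and Bob receives $Y$.

\begin{definition}
A $(2^{nR},n)$ code has the following components:
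\begin{itemize}
\item a uniform message $M\in[2^{nR}]$;
\item a state $\Psi_{AGB}$, independent of $M$, whose shares belong to Alice, the relay and Bob, respectively;
\item for each message, a measurement on $A$ whose outcome is $X^n$;
\item for each $i$ and $y_r^i$, a quantum instrument on the relay's memory, initially $G$, whose outcome is $X_{r,i}$;
\item for each $y^n$, a measurement on $B$ whose outcome is Bob's estimate of $M$.
\end{itemize}
\end{definition}

Capacity is the supremum of the rates attainable with vanishing average error. We denote it by $C_{\mathrm{tri}}$ when $\Psi$ is unrestricted, and by $C_{\mathrm{GHZ}}$ when $\Psi$ consists of copies of $(\ket{000}+\ket{111})/\sqrt2$. We denote it by $C_{\mathrm{pair}}$ when all three terminals know a random variable $\lambda$ and, given $\lambda$, their state is
\begin{align}
\psi^{\lambda}_{A'G'}\otimes\psi^{\lambda}_{G''B'}\otimes\psi^{\lambda}_{B''A''}\,,
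\label{eq:pair}
\end{align}
where $A=A'A''$, $G=G'G''$ and $B=B'B''$. The three factors are arbitrary, and their dimensions may grow with $n$ at any speed.

\begin{remark}
The entangled-transmitter model of \cite{MP} keeps only the first factor in \eqref{eq:pair}. Its capacity is therefore at most $C_{\mathrm{pair}}$.
\end{remark}

\section{Main Result}
\label{sec:main}

\subsection{The Pinned Magic Square}

\begin{table}[t]
\centering
\caption{Magic-square observables. The middle row is $\ell_0$.}
\label{tab:ms}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|}
\hline
$\mathsf{X}\otimes\identity$ & $\identity\otimes\mathsf{X}$ & $\mathsf{X}\otimes\mathsf{X}$\\ \hline
$\identity\otimes\mathsf{Z}$ & $\mathsf{Z}\otimes\identity$ & $\mathsf{Z}\otimes\mathsf{Z}$\\ \hline
$-\mathsf{X}\otimes\mathsf{Z}$ & $-\mathsf{Z}\otimes\mathsf{X}$ & $\mathsf{Y}\otimes\mathsf{Y}$\\ \hline
\end{tabular}
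\end{table}

Each cell $e$ of Table~\ref{tab:ms} holds a real symmetric observable $\mathsf{P}_e=\pm\mathsf{X}^{\xi(e)}\mathsf{Z}^{\zeta(e)}$, where $\xi(e),\zeta(e)\in\F_2^2$ \cite{Mermin}. A \emph{line} is a row or a column. The observables on a line commute, and their product is $\identity$ for a row and $-\identity$ for a column. In particular,
\begin{align}
\sum_{e\in\ell}\zeta(e)=0\quad\text{for every line }\ell.
\label{eq:gauge}
\end{align}
An assignment of bits to a line is \emph{valid} if its parity is even for a row and odd for a column. We index the four valid assignments of $\ell$ by $z\in\F_2^2$, and write $\alpha_\ell(z,e)$ for the bit in cell $e$. For the middle row $\ell_0$, we choose the indexing
\begin{align}
\alpha_{\ell_0}(z,e)=z\cdot\zeta(e).
\label{eq:l0}
\end{align}
Measuring $\ell_0$ is then the same as measuring $z$ in the computational basis.

In the \emph{pinned game}, Player~1 receives a uniform line $\ell$, and Player~2 receives a uniform cell $e\in\ell$. Player~1 must return a \emph{legal} assignment, meaning one that is valid, and is identically zero if $\ell=\ell_0$. Player~2 returns a bit. They win if the assignment is legal and agrees with that bit at $e$. Without the condition on $\ell_0$, entangled players could always win.

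\begin{lemma}
\label{lem:game}
There is a constant $\kappa\in(0,1]$ such that entangled players win $t$ parallel pinned games with probability at most $2^{-\kappa t}$.
\end{lemma}

The proof is in Appendix~\ref{app:game}.

\subsection{The Input Alphabet}

Throughout, $L$ is a sufficiently large integer, and constants in $O(\cdot)$ are absolute. Set $t=\lceil3L/\kappa\rceil$, let $w$ be the smallest power of two with $w\ge tL^2$, and define
\begin{align}
K=4w^2,\quad s=16tLK,\quad k=KL^5,\quad d=2^{4ktw}.
\end{align}
Then $K=O(L^6)$, and $s$, $k$ and $\log d$ are polynomially bounded in $L$.

A \emph{site} is an element $j\in[k]\times[t]$. For $a\in[k]$, the $t$ sites in $\{a\}\times[t]$ form \emph{group} $a$. Every site $j$ has two \emph{blocks}, $(j,0)$ and $(j,1)$. A block holds a word $z\in\mathcal{Z}=(\F_2^2)^w$. We write $z[g]$ for the symbol in position $g$, and $z[\setminus g]$ for the word with that symbol deleted.

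The sender's alphabet is $\mathcal{X}=\F_2^L\times[d^6]$. We call the first component of $x\in\mathcal{X}$ its \emph{label} and denote it by $\mu(x)$. To each input $x$ and block $b$ we attach a word $\phi_x(b)\in\mathcal{Z}$ and a set $S_x(b)\subset\mathcal{Z}$ of size $(1-\frac1w)|\mathcal{Z}|$. These define a unit vector in dimension $d$,
\begin{align}
\ket{\chi_x}=\bigotimes_b\frac{1}{\sqrt{|S_x(b)|}}\sum_{z\in S_x(b)}(-1)^{\phi_x(b)\cdot z}\ket{z}.
\end{align}

\begin{lemma}
\label{lem:alphabet}
The words and sets can be chosen with both of the following properties.
\begin{enumerate}
\item For every label $\mu$,
\begin{align}
\sum_{x:\,\mu(x)=\mu}\proj{\chi_x}\le(d^5+d^4)\identity.
\end{align}
\item For any $K$ distinct inputs $x_1,\ldots,x_K$, at most $k/L$ blocks $b$ satisfy $|S_{x_1}(b)\cap\cdots\cap S_{x_K}(b)|>s$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:alphabet}. We fix such a choice.

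\subsection{The Relay Channel}

In each use, the channel draws the following variables. All choices are uniform, and they are independent except as indicated.
\begin{itemize}
\item For every site $j$: a coin $\sigma(j)\in\{0,1\}$, a position $g(j)\in[w]$, and a line $\ell(j)$.
\item A group $a\in[k]$, and a cell $e(j)\in\ell(j)$ for each site of that group.
\item Two binary matrices $\mathbf{F}$ and $\mathbf{F}'$ with $L$ rows, of the widths required in \eqref{eq:output} below.
\end{itemize}
We call $(j,\sigma(j))$ the \emph{test block} of site $j$, and the other block its \emph{check block}. A site is \emph{quiet} if $\ell(j)=\ell_0$.

\subsubsection{Relay}
The observation does not depend on $X$. At site $j$, it is
\begin{align}
Y_r(j)=\begin{cases}
\ast&\text{if $j$ is quiet},\\
(\sigma(j),g(j),\ell(j))&\text{otherwise}.
\end{cases}
\end{align}
The relay transmits a word $X_r(b)\in\mathcal{Z}$ for every block $b$. Let $Z$ be the concatenation of the words in the check blocks, and let $T(j)$ be the word in the test block of site $j$.

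\subsubsection{Destination}
We say that an input $x$ \emph{passes} if $X_r(b)\in S_x(b)$ for every check block $b$. This depends only on $x$, $\sigma$ and $Z$.

Consider a site $j$ in group $a$. Suppress the argument $j$, and write $\phi$ for the word $\phi_X(j,\sigma(j))$. Define
\begin{align}
W(j)=\Big(T[\setminus g],\;\alpha_{\ell}(T[g],e)+\phi[g]\cdot\xi(e)\Big),
\label{eq:W}
\end{align}
and let $W$ be the concatenation of these $t$ binary vectors. Bob receives $Y=(E,V)$, where $E=(\sigma,g,a,e,\mathbf{F},\mathbf{F}')$ and
\begin{align}
V=\begin{cases}
\mu(X)+\mathbf{F}Z+\mathbf{F}'W&\text{if $X$ passes},\\
\perp&\text{otherwise}.
\end{cases}
\label{eq:output}
\end{align}
Bob thus learns all coins and positions, but is not given the lines.

The law has the form $P_{Y_r|X}\times P_{Y|XX_rY_r}$, because the variables hidden from the relay can be drawn from their conditional distribution given $Y_r$.

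\begin{theorem}[GHZ advantage]
\label{thm:main}
For every sufficiently large $L$, the zero-delay relay channel above satisfies
\begin{align}
C_{\mathrm{pair}}&\le12\log L,\label{eq:main1}\\
L-1\le C_{\mathrm{GHZ}}&\le C_{\mathrm{tri}}\le L+1.\label{eq:main2}
\end{align}
The upper bounds hold even if the relay sees all of $Y_r^n$ in advance. The lower bound uses $\mathrm{poly}(L)$ GHZ states per channel use.
\end{theorem}

\begin{corollary}
\label{cor:eps}
For every $\varepsilon>0$, some zero-delay relay channel with finite alphabets has $C_{\mathrm{pair}}\le\varepsilon$ and $C_{\mathrm{GHZ}}\ge1/\varepsilon$.
\end{corollary}

\begin{remark}
Three natural pairwise strategies explain the design. If Alice fixes her input, the relay and Bob can prepare a state adapted to it, but the label does not vary. If Alice steers the relay's system to $\ket{\chi_x}$, she passes with any label, but Bob does not know $Z$. If the relay takes its words from shared randomness, Alice passes and Bob knows $Z$, but the game is pinned and Bob does not know $W$. The three classes in the converse correspond to these failures.
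\end{remark}

\section{Pairwise Bound}
\label{sec:pair}

We may fix $\lambda$ in \eqref{eq:pair} without increasing the error probability. For each $y_r^n$, the relay's instruments combine into one measurement on $G$. By Fano's inequality and data processing, \eqref{eq:main1} is then a consequence of the following bound, in which $B$ is Bob's system before decoding.

\begin{proposition}
\label{prop:pair}
Let $n\ge1$, and let the shared state be a product of three bipartite states as in \eqref{eq:pair}. Let $X^n$ be the outcome of any measurement on $A$ depending on $M$, and let $X_r^n$ be the outcome of any measurement on $G$ depending on $Y_r^n$. Then
\begin{align}
I(M;Y^nB)\le12\,n\log L.
\end{align}
\end{proposition}

The rest of this section proves the proposition. A subscript $i$ indicates the channel use.

\subsection{Sorting the Channel Uses}

Let $\Omega$ denote all the variables drawn by the channel over the $n$ uses. Set
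\begin{align}
\nu=\lceil n/L\rceil,\qquad N=4K\cdot2^{(4L+6)n}.
\end{align}
For the analysis only, draw a \emph{pool} $\mathbf{U}$ of $N$ sequences, i.i.d.\ according to the marginal distribution $p_{X^n}$ and independent of everything else. Local measurements do not signal, and the relay sees $\Omega$ only through $Y_r^n$. Hence:
\begin{enumerate}
\item[(N1)] $M$ is independent of $(\mathbf{U},\Omega,X_r^n,B)$.
\item[(N2)] $\Omega$ is independent of $(\mathbf{U},M,X^n,B)$.
\item[(N3)] Given $(\mathbf{U},X^n,Y_r^n,X_r^n)$, the coins and positions of the quiet sites are independent and uniform.
\end{enumerate}

\subsubsection{Lists}
For each $\mathcal{T}\subseteq[n]$ of size $\nu$, we build a list $\Lambda_{\mathcal{T}}$ of pool members. Call a sequence $u\in\mathcal{X}^n$ \emph{admissible} for a list if all of the following hold:
\begin{itemize}
\item the list has fewer than $4K$ members;
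\item $u_i$ passes at time $i$, for every $i\in\mathcal{T}$;
\item for more than $\nu/2$ times $i\in\mathcal{T}$, the symbol $u_i$ differs from the $i$th symbol of every list member.
\end{itemize}
Start from the empty list, scan the pool in order, and append each sequence that is admissible when it is reached. The final list $\Lambda_{\mathcal{T}}$ is a function of $(\mathbf{U},\sigma_{\mathcal{T}},Z_{\mathcal{T}})$. Let $\mathcal{A}_{\mathcal{T}}$ be the event that the true input $X^n$ is admissible for $\Lambda_{\mathcal{T}}$.

The next lemma is the only place where the pairwise structure is used.

\begin{lemma}
\label{lem:finner}
Let $Z'$ be the outcome of a measurement on $B$ that is chosen as a function of $(M,\mathbf{U},\Omega)$. Then
\begin{align}
\Pr(\mathcal{A}_{\mathcal{T}},\,Z'=Z_{\mathcal{T}})\le\sqrt{4K/N}.
\end{align}
\end{lemma}

\begin{proof}
Condition on $(M,\mathbf{U},\Omega)=(m,\mathbf{u},\omega)$, which fixes all three measurements. Let $\mathcal{A}(z)$ be the set of sequences admissible for the final list when $Z_{\mathcal{T}}=z$. For each $z$, apply Fact~\ref{fact:finner} with Alice's outcome reduced to the indicator of $X^n\in\mathcal{A}(z)$. If $p'$ denotes the distribution of $Z'$, the conditional probability of our event is at most
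\begin{align}
&\sum_z\sqrt{p(\mathcal{A}(z)|m)\,p(z|\omega)\,p'(z)}\nonumber\\
&\qquad\le\Big(\sum_zp(z|\omega)\,p(\mathcal{A}(z)|m)\Big)^{1/2},
\end{align}
by the Cauchy--Schwarz inequality. The set $\mathcal{A}(z)$ does not depend on $m$, and $p(z|\omega)$ depends on neither $m$ nor $\mathbf{u}$. By Jensen's inequality, it therefore suffices to show that
$\E_{\mathbf{U}}\,p_{X^n}(\mathcal{A}(z))\le4K/N$ for all $z$ and $\omega$.

The admissible set only shrinks during the scan, and each pool member is independent of the earlier ones. Each of the $N$ members is thus appended with probability at least $\E_{\mathbf{U}}\,p_{X^n}(\mathcal{A}(z))$. At most $4K$ members are appended, which gives the bound.
\end{proof}

\subsubsection{The partition}
Let $\mathcal{I}_0$ be the set of times with $V_i=\perp$, and call all other times \emph{unsorted}. As long as there is a set $\mathcal{T}$ of $\nu$ unsorted times for which $\mathcal{A}_{\mathcal{T}}$ fails, take the lexicographically first such set and perform one of two steps.
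\begin{enumerate}
\item[(a)] Suppose that $\Lambda_{\mathcal{T}}$ has fewer than $4K$ members. Since $X^n$ passes on $\mathcal{T}$, it must violate the third condition of admissibility. Thus, for at least $\nu/2$ times $i\in\mathcal{T}$, the input $X_i$ equals the $i$th symbol of a list member. Move these times to $\mathcal{I}_1$.
\item[(b)] Suppose that $\Lambda_{\mathcal{T}}$ has $4K$ members. Move to $\mathcal{I}_3$ the times $i\in\mathcal{T}$ at which the members show at least $K$ distinct symbols.
\end{enumerate}
When no such $\mathcal{T}$ remains, the unsorted times form $\mathcal{I}_2$. Then
\begin{align}
\mathcal{A}_{\mathcal{T}}\text{ holds for every }\mathcal{T}\subseteq\mathcal{I}_2\text{ of size }\nu.
\label{eq:novel}
\end{align}

In step (b), each member contributed a new symbol at more than $\nu/2$ times. If $\nu'$ times are moved, counting distinct symbols gives $2K\nu<4K\nu'+K(\nu-\nu')$, so $\nu'>\nu/3$. The procedure therefore has at most $3n/\nu\le3L$ steps.

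Write $\Pi=(\mathcal{I}_0,\mathcal{I}_1,\mathcal{I}_2,\mathcal{I}_3)$ and $\Sigma=(\mathbf{U},E^n,B)$. The entire procedure is determined by $(\mathbf{U},X^n,\sigma^n,Z^n)$. By the chain rule,
\begin{align}
I(M;Y^nB)\le\Delta_1+\Delta_2+\Delta_3,
\label{eq:split}
\end{align}
where
\begin{align}
\Delta_1&=I(M;\Sigma\,\Pi\,V_{\mathcal{I}_1}),\\
\Delta_2&=I(M;V_{\mathcal{I}_2}\,|\,\Sigma\,\Pi\,V_{\mathcal{I}_1}),\\
\Delta_3&=I(M;V_{\mathcal{I}_3}\,|\,\Sigma\,\Pi\,V_{\mathcal{I}_1}V_{\mathcal{I}_2}).
\end{align}

\subsection{Predictable Inputs}

Let $J_1$ record $\Pi$, the sequence of sets $\mathcal{T}$ used by the procedure, and, for each $i\in\mathcal{I}_1$, a step number and a list position that specify $X_i$. Then $(\Pi,V_{\mathcal{I}_1})$ is a function of $(J_1,\mathbf{U},\Omega,X_r^n)$. By (N1),
\begin{align}
\Delta_1\le I(M;J_1\,|\,\mathbf{U}\,\Omega\,X_r^nB)\le H(J_1).
\end{align}
Since $\binom{n}{\nu}\le(3n/\nu)^\nu\le(3L)^\nu$, counting the values of $J_1$ gives
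\begin{align}
\Delta_1&\le2n+\log(3L+1)+3n\log(3L)+n\log(12LK)\nonumber\\
&\le n\,(11\log L+O(1)).
\label{eq:D1}
\end{align}

\subsection{Unknown Check Blocks}

We need a form of leftover hashing for many separately hashed strings. It is proved in Appendix~\ref{app:hash}.

\begin{lemma}
\label{lem:hash}
Let $(Z_i)_{i\in\mathcal{I}}$ be binary vectors with quantum side information $B$. Let $(\mathbf{F}_i)_{i\in\mathcal{I}}$ be independent uniform matrices with $L$ rows, independent of $(Z_{\mathcal{I}},B)$. There is a measurement on $B$, with outcome $(Z'_i)_{i\in\mathcal{I}}$, such that
\begin{align}
L|\mathcal{I}|-H\big((\mathbf{F}_iZ_i)_{i\in\mathcal{I}}\,\big|\,\mathbf{F}_{\mathcal{I}}B\big)\le\log\E\,2^{L\Gamma},
\end{align}
where $\Gamma=|\{i\in\mathcal{I}:Z_i'=Z_i\}|$.
\end{lemma}

Let $J_2$ consist of $\Pi$, $V_{\mathcal{I}_1}$, and the vectors $\mu(X_i)+\mathbf{F}'_iW_i$ for $i\in\mathcal{I}_2$. It takes at most $2^{(L+2)n}$ values. Since conditioning cannot increase entropy,
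\begin{align}
\Delta_2\le L\,\E|\mathcal{I}_2|-H\big((\mathbf{F}_iZ_i)_{i\in\mathcal{I}_2}\,\big|\,M\,\Sigma\,J_2\big).
\end{align}
Condition on $M$, $\mathbf{U}$, $J_2$, and all of $E^n$ except $\mathbf{F}_{\mathcal{I}_2}$. The partition does not depend on the matrices, and $J_2$ involves $\mathbf{F}_i$ only for $i\in\mathcal{I}_1$. Hence, the matrices $\mathbf{F}_{\mathcal{I}_2}$ are still uniform and independent of $(Z^n,B)$. Apply Lemma~\ref{lem:hash} to each conditional state. Jensen's inequality gives
\begin{align}
\Delta_2\le\log\E\,2^{L\Gamma},
\end{align}
where the measurement on $B$ now depends on $(M,\mathbf{U},E^n,J_2)$.

If $\Gamma\ge\nu$, then $Z'_{\mathcal{T}}=Z_{\mathcal{T}}$ for some $\mathcal{T}\subseteq\mathcal{I}_2$ of size $\nu$, and $\mathcal{A}_{\mathcal{T}}$ holds by \eqref{eq:novel}. Fix a value $c$ of $J_2$ and a set $\mathcal{T}$ contained in the corresponding $\mathcal{I}_2$. Consider the experiment in which Bob always uses the measurement assigned to $c$, defined arbitrarily wherever $c$ has probability zero. The event $\{J_2=c,\ \mathcal{A}_{\mathcal{T}},\ Z'_{\mathcal{T}}=Z_{\mathcal{T}}\}$ has the same probability in that experiment, and Lemma~\ref{lem:finner} applies to it. Summing over $c$ and $\mathcal{T}$,
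\begin{align}
\Pr(\Gamma\ge\nu)\le2^{(L+3)n}\sqrt{4K/N}=2^{-Ln}.
\end{align}
Therefore $\E\,2^{L\Gamma}\le2^{L(\nu-1)}+1\le2^n+1$, and
\begin{align}
\Delta_2\le2n.
\label{eq:D2}
\end{align}

\subsection{Pinned Test Blocks}

\subsubsection{Confining sets}
Suppose that time $i$ entered $\mathcal{I}_3$ through the list $\Lambda_{\mathcal{T}}$. For each block $b$, define
\begin{align}
\mathcal{S}_i(b)=\bigcap_{u\in\Lambda_{\mathcal{T}}}S_{u_i}(b).
\end{align}
Every list member passes at time $i$, so
\begin{align}
X_{r,i}(b)\in\mathcal{S}_i(b)\quad\text{for every check block }b.
\label{eq:confined}
\end{align}
By Lemma~\ref{lem:alphabet}, at most $k/L$ blocks have $|\mathcal{S}_i(b)|>s$.

Let $\Xi$ record $\Pi$ and, for each step of type (b), the moved times and the pool indices of the list. Then $(\mathbf{U},\Xi)$ determines all the sets $\mathcal{S}_i(b)$. The variable $\Xi$ takes at most $4^n(1+2^nN^{4K})^{3L}$ values, so $H(\Xi)=O(nKL^2)$. Define
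\begin{align}
J_3=\big(\Xi,\,V^n,\,e^n,\,(\mathbf{F}_iZ_i)_{i\in[n]}\big).
\end{align}
The last three entries add $O(nL)$ bits. Since $k=KL^5$ and $L$ is large,
\begin{align}
H(\Xi)\le H(J_3)\le nk/L^2.
\label{eq:leak}
\end{align}

\subsubsection{Predicting the tested symbol}
We use the halving rule from online learning \cite{Littlestone}. Given $\mathcal{S}\subseteq\mathcal{Z}$, a word $z$ and a position $g$, consider the words of $\mathcal{S}$ that agree with $z$ before position $g$. Predict $z[g]$ to be their most frequent $g$th symbol, using a fixed convention for ties and for the empty set. Each mistake at least halves the number of agreeing words. Hence, if $z\in\mathcal{S}$, the rule errs at no more than $\log|\mathcal{S}|$ positions.

For $i\in\mathcal{I}_3$, let $\hat z_i(j)$ be this prediction of $T_i(j)[g_i(j)]$, made with the set $\mathcal{S}_i(j,\sigma_i(j))$. Let $\mathcal{G}_{i,a}$ be the event that $i\in\mathcal{I}_3$ and the prediction is correct at every quiet site of group $a$. Put
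\begin{align}
\delta_{i,a}=\Pr(i\in\mathcal{I}_3)-\Pr(\mathcal{G}_{i,a}).
\end{align}

\begin{lemma}
\label{lem:pin}
$\sum_{i,a}\delta_{i,a}\le3nk/L$.
\end{lemma}

\begin{proof}
The sum is at most the expected number of quiet sites, over all times in $\mathcal{I}_3$, with a wrong prediction. Each such site is of at least one of three kinds.

\emph{The set of its test block is larger than $s$.} There are at most $nk/L$ such sites.

\emph{The word in one of its two blocks lies outside that block's set.} The variables $(\mathbf{U},Y_r^n,X_r^n,\Xi)$ determine which sites are of this kind. By \eqref{eq:confined}, they also determine the coin at each such site, since the offending block must be the test block. Given only $(\mathbf{U},Y_r^n,X_r^n)$, the quiet coins are independent fair bits by (N3). Revealing $\Xi$ lowers their joint entropy by at most $H(\Xi)$. The expected number of these sites is therefore at most $H(\Xi)\le nk/L$.

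\emph{The test word lies in a set of size at most $s$, and the rule errs.} The set and the word are determined by $(\mathbf{U},X^n,X_r^n,\sigma^n)$. By (N3), the position of a quiet site is uniform given these variables and $Y_r^n$. The expected number of these sites is thus at most $nkt(\log s)/w$. This is at most $nk/L$, because $w\ge tL^2$ and $\log s\le L$.
\end{proof}

\subsubsection{Hidden lines}
Define
\begin{align}
\Theta=\big(M,X^n,\mathbf{U},B,(\sigma_i,g_i,a_i,\mathbf{F}_i,\mathbf{F}'_i)_{i\in[n]}\big).
\end{align}
Let $\Theta_i$ be $(\Theta,J_3)$ with the four entries $a_i$, $e_i$, $\mathbf{F}'_i$ and $V_i$ deleted. Write $\bm{\ell}_{i,a}$ for the $t$ lines of group $a$ at time $i$, and put $\iota_{i,a}=I(\bm{\ell}_{i,a};\Theta_i)$. The lines are mutually independent, and by (N2) they are jointly independent of $\Theta$. Thus,
\begin{align}
\sum_{i,a}\iota_{i,a}\le I(\ell^n;\Theta J_3)\le H(J_3)\le nk/L^2.
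\label{eq:iota}
\end{align}

Let $\widetilde V_i$ equal $V_i$ if $i\in\mathcal{I}_3$, and let it be a fresh uniform vector in $\F_2^L$ otherwise. For each value of $\Pi$, bound the entropy of $V_{\mathcal{I}_3}$ by $L|\mathcal{I}_3|$, and expand its conditional entropy given the message by the chain rule. The tuple $(\Theta_i,a_i,e_i,\mathbf{F}'_i)$ contains $M$, $\Sigma$, $\Pi$ and every $V_{i'}$ with $i'\ne i$. Strong subadditivity therefore gives
\begin{align}
\Delta_3\le\sum_{i=1}^n\Big[L-H\big(\widetilde V_i\,\big|\,\Theta_i,a_i,e_i,\mathbf{F}'_i\big)\Big].
\label{eq:D3sum}
\end{align}

\begin{lemma}
\label{lem:uniform}
Conditioned on $a_i=a$, the distance of $\widetilde V_i$ from uniform, given $(\Theta_i,e_i,\mathbf{F}'_i)$, is at most
\begin{align}
\varepsilon_{i,a}=2^{-L}+\delta_{i,a}+3\sqrt{\iota_{i,a}}.
\end{align}
\end{lemma}

\begin{proof}
Abbreviate $\bm{\ell}=\bm{\ell}_{i,a}$ and $\iota=\iota_{i,a}$. On the event $\mathcal{G}_{i,a}$, assign bits to the line at each site of group $a$ by
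\begin{align}
\beta(e)=\alpha_\ell(T[g],e)+\hat z\cdot\zeta(e),\qquad e\in\ell,
\end{align}
where the time and site are suppressed. This assignment is valid by \eqref{eq:gauge}. At a quiet site we have $\hat z=T[g]$, so it vanishes by \eqref{eq:l0}. The $t$ assignments, denoted $\bm{\beta}$, are therefore legal. Outside $\mathcal{G}_{i,a}$, let $\bm{\beta}$ be fixed legal answers to $\bm{\ell}$.

By \eqref{eq:W}, the vector $W_i$ contains all the symbols needed to compute $\hat z$. The confining sets, coins, positions and words $\phi$ can be read from the classical part of $\Theta_i$. Hence, there is a fixed function $f$, which reads only classical registers, such that
\begin{align}
\bm{\beta}(e_i)=f(W_i,e_i,\Theta_i)\quad\text{on }\mathcal{G}_{i,a}.
\label{eq:decode}
\end{align}

Put $Q=(\bm{\beta},X_{r,i})$, and let $\rho$ be the state of $(\bm{\ell},Q,\Theta_i)$. This state is unaffected by conditioning on $a_i=a$. The remaining variables are generated from it as follows: draw $e_i$ from $\bm{\ell}$, draw $\mathbf{F}'_i$ independently, and form $W_i$ and $\widetilde V_i$. On $\{i\in\mathcal{I}_3\}$, the vector $\widetilde V_i$ equals $\mathbf{F}'_iW_i$ plus the shift $\mu(X_i)+\mathbf{F}_iZ_i$, which is recorded in $\Theta_i$.

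We next replace $\rho$ by a state that players can produce without communicating. Let $\rho^{\bm{\ell}}_{Q\Theta_i}$ be the conditional states, and let $\bar\rho$ be the marginal of $\Theta_i$. By Uhlmann's theorem, $\bar\rho$ has an extension $\tau^{\bm{\ell}}_{Q\Theta_i}$ whose fidelity with $\rho^{\bm{\ell}}_{Q\Theta_i}$ equals $F(\bar\rho,\rho^{\bm{\ell}}_{\Theta_i})$. Dephase the classical registers of this extension. Doing so preserves the marginal $\bar\rho$ and cannot lower the fidelity. We have $F\ge2^{-D}\ge1-D$ \cite{Renyi}, and trace distance is at most $\sqrt{1-F}$. Since $\iota=\E_{\bm{\ell}}D(\rho^{\bm{\ell}}_{\Theta_i}\|\bar\rho)$, the resulting state $\tau$ is within trace distance $\sqrt{\iota}$ of $\rho$. Generate the remaining variables from $\tau$ by the same procedure as for $\rho$.

All the states $\tau^{\bm{\ell}}_{Q\Theta_i}$ have the same marginal on $\Theta_i$. They can therefore be prepared from one purification of $\bar\rho$, by measuring the purifying system in a way that depends on $\bm{\ell}$ \cite{HJW}. Give the purifying system to Player~1, who measures it and answers $\bm{\beta}$. Give $\Theta_i$ to Player~2, who receives $e_i$, tries to guess $W_i$, and applies $f$ to the guess.

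Let $\mathcal{G}'$ be the event that $i\in\mathcal{I}_3$, that $\bm{\beta}$ is legal, and that the equality in \eqref{eq:decode} holds. The players win all $t$ pinned games whenever $\mathcal{G}'$ occurs and the guess is right. By Lemma~\ref{lem:game}, the part of $\tau$ on $\mathcal{G}'$ has guessing probability at most $2^{-\kappa t}\le2^{-3L}$. By Fact~\ref{fact:lhl}, this part contributes at most $2^{-L}$ to the distance from uniform.

The part with $i\notin\mathcal{I}_3$ contributes nothing. The remaining part has probability at most $\delta_{i,a}$ under $\rho$, hence at most $\delta_{i,a}+\sqrt{\iota}$ under $\tau$. Finally, returning from $\tau$ to $\rho$ changes the distance from uniform by at most $2\sqrt{\iota}$.
\end{proof}

The group $a_i$ is uniform. By Lemma~\ref{lem:pin}, \eqref{eq:iota} and concavity of the square root, the average of $\varepsilon_{i,a}$ over $i$ and $a$ is at most $2^{-L}+6/L$. Fact~\ref{fact:cont} and \eqref{eq:D3sum} now give
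\begin{align}
\Delta_3\le n\big[2L(2^{-L}+6/L)+2\big]\le15n.
\label{eq:D3}
\end{align}
Substituting \eqref{eq:D1}, \eqref{eq:D2} and \eqref{eq:D3} into \eqref{eq:split}, we obtain $I(M;Y^nB)\le n(11\log L+O(1))$. This proves Proposition~\ref{prop:pair} for large $L$.
\qed

\section{Given GHZ States}
\label{sec:ghz}

\subsection{Achievability}

In each channel use, the terminals consume $4ktw$ GHZ states, which together form
$d^{-1/2}\sum_z\ket{z}_A\ket{z}_G\ket{z}_B$.
Each terminal has two qubits for every position of every block.

\subsubsection{Alice}
To send a label $\mu$, Alice uses the measurement with elements $\proj{\chi_x}/(d^5+d^4)$, for all $x$ with $\mu(x)=\mu$, together with a failure element. This is a valid measurement by Lemma~\ref{lem:alphabet}. Her system is maximally mixed, so failure has probability $1/(d+1)$. She transmits the outcome $x$, or a fixed input on failure.

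Given the outcome $x$, the relay and Bob hold a product over the blocks of the states
\begin{align}
\frac{1}{\sqrt{|S_x(b)|}}\sum_{z\in S_x(b)}(-1)^{\phi_x(b)\cdot z}\ket{z}_G\ket{z}_B.
\label{eq:post}
\end{align}

\subsubsection{Relay}
At a site that is not quiet, the relay measures the line $\ell$ on position $g$ of the test block, and records the index of the resulting assignment. It measures all other positions in the computational basis. The outcomes form $X_r$.

By \eqref{eq:l0}, the tested position of a quiet site is also measured according to its line, although the relay does not know which position that is.

\subsubsection{Bob}
By \eqref{eq:post}, the input $x$ passes with certainty. Bob learns from $E$ which blocks are check blocks. He measures them in the computational basis and obtains $Z$ exactly. In each test block of group $a$, he measures $\mathsf{P}_e$ on position $g$, and measures the other positions in the computational basis.

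Suppose first that the sum in \eqref{eq:post} ran over all of $\mathcal{Z}$. The block would then be maximally entangled, up to the operator $\mathsf{Z}^{\phi}$ on one side. Since $\mathsf{P}_e$ is real and symmetric, $\mathsf{P}_e\otimes\mathsf{P}_e$ on position $g$ would have the eigenvalue $(-1)^{\phi[g]\cdot\xi(e)}$. Bob's outcomes would equal $W(j)$ with certainty.

The actual state has squared overlap $1-1/w$ with that state. Hence, Bob errs on each of the $t$ blocks with probability at most $1/w$. He subtracts $\mathbf{F}Z+\mathbf{F}'W$ from $V$, using his own outcomes, and recovers $\mu$ except with probability
\begin{align}
\frac{t}{w}+\frac{1}{d+1}\le\frac{2}{L^2}.
\end{align}

Repeating this procedure creates a discrete memoryless channel on $\F_2^L$. By Fano's inequality, its capacity is at least $L-2/L-h_2(2/L^2)\ge L-1$, where $h_2$ is the binary entropy. Thus, $C_{\mathrm{GHZ}}\ge L-1$.

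\subsection{Converse}

For any tripartite state, $M$ is independent of $(E^n,B)$. Hence,
\begin{align}
I(M;Y^nB)\le H(V^n)\le n\log(2^L+1),
\end{align}
and $C_{\mathrm{tri}}\le L+1$. Neither this argument nor Proposition~\ref{prop:pair} uses causality of the relay. This completes the proof of Theorem~\ref{thm:main}.
\qed

\subsection{Proof of Corollary~\ref{cor:eps}}

Let each use be active with probability $\gamma$, independently of everything else. In an inactive use, replace both $Y_r$ and $Y$ by an idle symbol. The scheme above then achieves the rate $\gamma(L-1)$.

For a pairwise code, condition on the activity pattern, which is independent of $M$ and known to Bob. If $n'$ uses are active, Proposition~\ref{prop:pair} applies to those uses and bounds the information by $12n'\log L$. Averaging gives $C_{\mathrm{pair}}\le12\gamma\log L$. Take $\gamma=\varepsilon/(12\log L)$, and choose $L$ large enough that $\gamma\le1$ and $\gamma(L-1)\ge1/\varepsilon$.
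\qed

\section{Summary and Discussion}
\label{sec:summary}

\subsection{Summary}

For classical zero-delay relay channels, GHZ states can be exponentially more useful than any supply of pairwise entanglement. On our channels they come within two bits of the best rate that any tripartite state allows. The destination's share is essential: without it, the terminals hold a pairwise resource and the capacity falls to $O(\log L)$.

\subsection{Converse Methods}

The separation in \cite{MP} compares an entangled code with unassisted codes, and so it can start from the classical causal cutset bound. That bound is unavailable here, since \cite{MP} shows that a single entangled pair of terminals can violate it. A separation in a nonlocal game is also insufficient. Alice chooses her own question, Bob's answer never enters the channel, and some channel uses may serve to create correlations for others.

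Our proof handles these freedoms by making the relay's transmission much longer than the $L$-bit vector $V$. The exponentially small bound from the Finner inequality survives a union bound over the values of these vectors. The same vectors reveal almost nothing about a randomly chosen group of lines. This last step is in the spirit of the parallel repetition arguments of Feige and Kilian \cite{FK} and Raz \cite{Raz}.

\subsection{Future Directions}

Our channel compares the relay's transmission with its current observation, so the construction needs zero delay. We leave open whether a similar gap occurs with a unit-delay relay. The alphabets are large, the sets $S_x(b)$ are chosen at random, and the GHZ states are assumed to be ideal. Small explicit examples that tolerate noise would be valuable. Finally, Lemma~\ref{lem:game} is specific to quantum strategies, and our converse does not cover pairwise non-signaling boxes.

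\appendices

\section{Proof of Lemma~\ref{lem:game}}
\label{app:game}

The pinned game is a projection game. By Fact~\ref{fact:dsv}, it suffices to bound its entangled value away from $1$.

Consider a strategy that loses with probability $\varepsilon$. We may assume that the state $\ket{\psi}$ is pure, that the measurements are projective, and that Player~1 always answers legally. For the cell in row $i$ and column $j$, let $\mathsf{R}_{ij}$ and $\mathsf{C}_{ij}$ be Player~1's $\pm1$ observables when asked the row and the column, respectively. Let $\mathsf{N}_{ij}$ be Player~2's observable. Then $\mathsf{R}_{2j}=\identity$.

There are $18$ equally likely question pairs. With $\delta=\sqrt{72\varepsilon}$, the vectors $\mathsf{R}_{ij}\ket{\psi}$ and $\mathsf{C}_{ij}\ket{\psi}$ are thus both within $\delta$ of $\mathsf{N}_{ij}\ket{\psi}$. In particular, $\mathsf{C}_{2j}\ket{\psi}$ is within $2\delta$ of $\ket{\psi}$. Writing $\approx_\delta$ for distance at most $\delta$,
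\begin{align}
\mathsf{N}_{3j}\ket{\psi}&\approx_\delta\mathsf{C}_{3j}\ket{\psi}=-\mathsf{C}_{1j}\mathsf{C}_{2j}\ket{\psi}\nonumber\\
&\approx_{2\delta}-\mathsf{C}_{1j}\ket{\psi}\approx_{2\delta}-\mathsf{R}_{1j}\ket{\psi}.
\end{align}
All these operators are unitary, and those of different players commute. Replacing one factor at a time gives
\begin{align}
\mathsf{N}_{31}\mathsf{N}_{32}\mathsf{N}_{33}\ket{\psi}&\approx_{15\delta}-\mathsf{R}_{13}\mathsf{R}_{12}\mathsf{R}_{11}\ket{\psi}=-\ket{\psi},\\
\mathsf{N}_{31}\mathsf{N}_{32}\mathsf{N}_{33}\ket{\psi}&\approx_{3\delta}\mathsf{R}_{33}\mathsf{R}_{32}\mathsf{R}_{31}\ket{\psi}=\ket{\psi}.
\end{align}
Hence $18\delta\ge2$, that is, $\varepsilon\ge1/5832$.
\qed

\section{Proof of Lemma~\ref{lem:alphabet}}
\label{app:alphabet}

Choose all words $\phi_x(b)$, and all sets $S_x(b)$ of the prescribed size, independently and uniformly. Note that $d\ge2^L$, so $|\mathcal{X}|\le d^7$.

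\subsection{Measurement Property}

Averaging over the words removes the off-diagonal entries of $\proj{\chi_x}$, and averaging over the sets equalizes the diagonal entries. Thus, $\E\proj{\chi_x}=\identity/d$. By independence, the Hilbert--Schmidt norm satisfies
\begin{align}
\E\Big\|d^{-6}\sum_{x:\,\mu(x)=\mu}\proj{\chi_x}-\frac{\identity}{d}\Big\|_2^2\le d^{-6}.
\end{align}
By Markov's inequality, this norm exceeds $d^{-2}$ with probability at most $d^{-2}$. It dominates the operator norm, so part~1 fails with probability at most $2^Ld^{-2}<\frac12$.

\subsection{Intersection Property}

Fix $K$ distinct inputs and a block. A given set of $s$ words lies in all $K$ of their sets with probability at most
\begin{align}
(1-1/w)^{sK}\le\exp(-4ws).
\end{align}
There are at most $4^{ws}\le\exp(2ws)$ sets of $s$ words. The intersection is therefore larger than $s$ with probability at most $\exp(-2ws)$.

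The $2kt$ blocks are independent. The probability that more than $k/L$ of them have a large intersection is at most
\begin{align}
2^{2kt}\exp(-2wsk/L)=2^{2kt}\exp(-32ktwK).
\end{align}
There are at most $d^{7K}=2^{28ktwK}$ choices of the inputs, so part~2 also fails with probability below $\frac12$. Some choice has both properties.
\qed

\section{Proof of Lemma~\ref{lem:hash}}
\label{app:hash}

Write $\rho_{ZB}=\sum_z\proj{z}\otimes\rho_z$ and $\rho_B=\sum_z\rho_z$. Use the pretty good measurement, with elements $\rho_B^{-1/2}\rho_{z'}\rho_B^{-1/2}$, completed arbitrarily outside the support of $\rho_B$. The joint distribution of $(Z,Z')$ is then
\begin{align}
p(z,z')=\Tr\big[\rho_z\,\rho_B^{-1/2}\rho_{z'}\,\rho_B^{-1/2}\big].
\end{align}
Fix the matrices, and write $\mathbf{F}z=(\mathbf{F}_iz_i)_{i\in\mathcal{I}}$. Relative entropy is at most the sandwiched R\'enyi divergence of order two \cite{Renyi}, so
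\begin{align}
L|\mathcal{I}|-H(\mathbf{F}Z|B)&=D\big(\rho_{\mathbf{F}Z,B}\,\big\|\,2^{-L|\mathcal{I}|}\identity\otimes\rho_B\big)\nonumber\\
&\le\log\Big(2^{L|\mathcal{I}|}\sum_{z,z':\,\mathbf{F}z=\mathbf{F}z'}p(z,z')\Big).
\end{align}
If $z$ and $z'$ agree at exactly $\Gamma$ indices, then $\mathbf{F}z=\mathbf{F}z'$ with probability $2^{-L(|\mathcal{I}|-\Gamma)}$ over the matrices. Averaging and applying Jensen's inequality proves the lemma.
\qed

\end{document}
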